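# A Regression-Free Scale Estimator Based on the Largest Height of a Triangle

Claude

*Autonomous unpublished manuscript*

**Abstract:** A triangle of data points has three vertical heights, one at each vertex. The scale estimators of Rousseeuw and Hubert (1996) use the smallest, whose quantiles have a breakdown point of at most 34.7%. We ask what happens when the largest is used instead. For bivariate data with distinct $x$-values and no three collinear points, a single order statistic of the largest heights has the maximal finite-sample breakdown point. It can be computed in expected time $O(n^2\log n)$. For any fixed number $p$ of regression coefficients and data in general position, its breakdown point tends to 50%. Among continuous invariant kernels on $p+1$ points, a quantile can reach 50% exactly when the kernel is at least a constant multiple of the largest height. For $p\ge3$ the maximal finite-sample value is attained at almost every sample once $n\ge7p^3$. As $p\to\infty$ with $n$ of order $p^3$ there is a sharp threshold, at $n\sim p^3$ for odd $n-p$ and at $n\sim p^3/2$ for even $n-p$. Below it, no order statistic of any such kernel is maximal.

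**Keywords:** Breakdown point; Elemental subset; Linear model; Regression invariance; U-quantile.

## 1 Introduction

We consider the linear model

$$y_i=\beta_0+\beta^Tx_i+u_i\qquad\text{for } i=1,\dots,n,\tag{1.1}$$

with $x_i\in\mathbb R^{p-1}$, so that there are $p\ge2$ coefficients. The aim is to estimate the scale $\sigma$ of the errors $u_i$ robustly, without fitting the regression.

For univariate data the corresponding problem has a simple solution. The estimator $Q_n$ of Rousseeuw and Croux (1993) is one order statistic of the distances $|y_i-y_j|$, and its breakdown point is maximal. Rousseeuw and Hubert (1996) carried this idea over to simple regression, replacing pairs by triangles and distances by vertical heights. The best quantile of all heights, $Q_{all}$, has a breakdown point of 34.7%. To reach 50% they needed an estimator $R$ built from three nested medians. They compared this with slope estimation, where the median of the pairwise slopes must also be replaced by a repeated median.

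However, a triangle has a vertical height at each of its vertices, and the one used in $Q_{all}$ is the smallest. Which height should be used? We show that the loss of robustness is due entirely to this choice. With the largest height, one order statistic does as well as the repeated median, and up to constant factors no smaller kernel reaches 50%. The effect grows with the dimension: the limiting breakdown point rises from at most about $1.146/p$ to 50%.

We then ask whether a single order statistic can attain the maximal breakdown point exactly, as $Q_n$ does. For $p=2$ it does so at every sample in general position. For $p\ge3$ this fails at some samples, and for typical samples the answer changes when $n$ is of order $p^3$.

Section 2 defines the estimators and Section 3 states their breakdown points. Section 4 treats asymptotic normality, bias and computation. Earlier work is discussed in Section 5 and open questions in Section 6. The Appendix contains the proofs.

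## 2 Description of the estimators

Write $z_i=(x_i,y_i)$. By a *hyperplane* in the data space we mean the graph of an affine function $\ell(x)$. A *simplex* is a set of $p+1$ data points. It is *regular* if any $p$ of its $x_i$ are affinely independent. A regular simplex has a vector $a$, unique up to a factor, with

$$\sum_i a_i=0,\qquad \sum_i a_ix_i=0,\qquad a_i\ne0\ \text{ for all } i .$$

The *height at the vertex* $z_i$ is the vertical distance from $z_i$ to the hyperplane through the other $p$ vertices. Since $a^Ty=\sum_j a_j(y_j-\ell(x_j))$ for every affine $\ell$, this height equals $|a^Ty|/|a_i|$. The largest height is therefore

$$H=\frac{|a^Ty|}{\min_i|a_i|}.\tag{2.1}$$

We put $H=\infty$ for a simplex that is not regular.

For $p=2$, order the vertices by their $x$-values. Let $d_1,d_2$ be the two gaps and $s_1,s_2$ the slopes over these gaps. The height at the middle vertex and the largest height are

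$$h=|s_1-s_2|\,\frac{d_1d_2}{d_1+d_2}\qquad\text{and}\qquad H=|s_1-s_2|\max(d_1,d_2).\tag{2.2}$$

When two outliers nearly coincide, $h$ can be small for every choice of the third point. In contrast, $H$ is small only if the third point is near the line through the two outliers.

To compare all possible choices, we call $K$ a *kernel* if

$$K=w(a)\,H\tag{2.3}$$

on regular simplices, where $w$ is positive, continuous, symmetric in the $a_i$, and unchanged when $a$ is multiplied by a nonzero number. We put $K=\infty$ on other simplices. Our negative results use only samples whose simplices are all regular, so they do not depend on this convention.

The vector $a$ determines the $x_i$ up to an affine map, and $a^Ty$ determines the $y_i$ up to an affine function. Hence (2.3) describes all continuous symmetric functions of a regular simplex that are regression invariant, affine invariant in $x$, scale equivariant, and positive unless the vertices lie on a hyperplane. Rousseeuw and Hubert considered two such kernels:

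$$h=\frac{2|a^Ty|}{\|a\|_1}\qquad\text{and}\qquad h_{LS}=\frac{|a^Ty|}{\|a\|_2}.\tag{2.4}$$

The first is their formula (7.1), which reduces to (2.2) for $p=2$. Both have $\inf w=0$.

Let $Q(K,k)$ be the $k$-th smallest of the $\binom n{p+1}$ values of $K$. The proposed estimator is

$$Q_{max}=Q(H,k_0),\qquad k_0=\binom{n-m_0}{p+1},\qquad m_0=\left\lfloor\frac{n-p-1}2\right\rfloor .\tag{2.5}$$

For fixed $p$ this is asymptotically the $2^{-(p+1)}$-quantile of the largest heights, so the $1/8$-quantile for bivariate data. We will often use that

$$n-m_0=m_0+p+\kappa,\qquad \kappa=\begin{cases}1&\text{if $n-p$ is odd,}\\ 2&\text{if $n-p$ is even.}\end{cases}$$

## 3 Breakdown points

Let $S$ be a scale estimator and $Z$ a sample of size $n\ge p+1$. The explosion breakdown point $\varepsilon_n^+(S,Z)$ is the smallest fraction $m/n$ such that replacing $m$ points of $Z$ can make $S$ unbounded. The implosion breakdown point $\varepsilon_n^-(S,Z)$ is the smallest fraction that can bring $S$ arbitrarily close to zero. Their minimum is $\varepsilon_n^*(S,Z)$.

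A design is in *general position* if all its simplices are regular. A sample is in general position if, in addition, no $p+1$ points lie on a hyperplane. For $p=2$ this excludes ties in $x$, which Rousseeuw and Hubert allowed in pairs. The replaced points are always arbitrary.

At such a sample, every regression invariant and scale equivariant estimator satisfies the standard bound

$$\varepsilon_n^*(S,Z)\le\frac{m_0+1}n=\left\lfloor\frac{n-p+1}2\right\rfloor\Big/n\tag{3.1}$$

(compare Davies and Gather 2005; the argument is recalled in the Appendix). We call $S$ *maximal at* $Z$ if equality holds.

**Theorem 1.** *Let $Z$ be in general position.*

*(a) For $p=2$ the estimator $Q_{max}$ is maximal at $Z$, that is, $\varepsilon_n^*(Q_{max},Z)=\lfloor (n-1)/2\rfloor/n$.*

*(b) For every $p$ we have $\varepsilon_n^*(Q_{max},Z)\ge\frac12-C_p/n$, where $C_p$ depends only on $p$.*

The next result identifies all kernels with a 50% breakdown point.

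**Theorem 2.** *Fix $p$ and a kernel $K=wH$. For each $n$, take a sample in general position and a rank $k$, and consider the breakdown points of $Q(K,k)$.*

*(a) If $\inf w>0$ and $k/\binom n{p+1}\to\alpha\in(0,1)$, then*

$$\varepsilon_n^+\to1-\alpha^{1/(p+1)}\qquad\text{and}\qquad\varepsilon_n^-\to\alpha^{1/(p+1)}.$$

*Thus $\varepsilon_n^*\to\frac12$ exactly when $\alpha=2^{-(p+1)}$.*

*(b) If $\inf w=0$, then $\limsup\varepsilon_n^*\le\bar\varepsilon_p$ for all choices of the ranks, where $\bar\varepsilon_p<\frac12$ depends only on $p$. We may take $\bar\varepsilon_2=2\sin(\pi/18)=0.347\ldots$*

*(c) For the kernels (2.4), $\limsup\varepsilon_n^*$ is at most the root in $(0,1)$ of $(1-\varepsilon)^p(2+(p-1)\varepsilon)=1$. As $p\to\infty$ this root is asymptotic to $c/p$, where $c=1.146\ldots$ solves $e^c=2+c$.*

For bivariate data there is thus a gap. The best quantile of a kernel has a breakdown point of either 50% or at most 34.7%, and $Q_{all}$ is optimal among the kernels of the second kind.

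We return to finite samples. Below, "almost every" refers to Lebesgue measure on the response vectors $y\in\mathbb R^n$. Such statements hold with probability one whenever the errors have a joint density given the design.

**Theorem 3.** *Let $p\ge3$.*

*(a) If $n\ge7p^3$, then $Q_{max}$ is maximal for every design in general position and almost every $y$.*

*(b) For every sufficiently large $n$ (depending on $p$) there is a sample in general position at which no estimator $Q(K,k)$ is maximal.*

So Theorem 1(a) is special to $p=2$, whatever the kernel. The exponent 3 in Theorem 3(a) cannot be lowered, and for large $p$ we can find the exact constant.

**Theorem 4.** *Let $p\to\infty$ and $n/p^3\to\gamma\in(0,\infty)$, with $\kappa$ fixed. The following hold for all sufficiently large $p$.*

*(a) If $\kappa\gamma>1$, then $Q_{max}$ is maximal for every design in general position and almost every $y$.*

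*(b) If $\kappa\gamma<1$, then no estimator $Q(K,k)$ is maximal at any sample in general position.*

In particular, no other kernel or rank has a lower threshold than $Q_{max}$. The contamination that causes the threshold is simple to describe. One takes two hyperplanes, each through $p$ good points, and places all outliers near their intersection.

## 4 Statistical behavior and computation

Suppose that the $z_i$ are i.i.d. from a distribution $P_0$ satisfying (1.1), with $u_i\sim N(0,\sigma^2)$ independent of $x_i$. Assume that the distribution of $x_i$ gives no mass to any proper affine subspace. For a random simplex put $\mu=\min_i|a_i|/\|a\|_2$. Then $H/\sigma$ has the distribution function

$$G(t)=E[2\Phi(t\mu)-1].$$

Let $\alpha=2^{-(p+1)}$ and $q=G^{-1}(\alpha)$. For any distribution $P$, let $Q_{max}(P)$ be the lower $\alpha$-quantile of $H$ at $p+1$ independent points from $P$.

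**Theorem 5.** *Let $p$ be fixed and make the above assumptions.*

*(a) The variable $\sqrt n\,(Q_{max}/q-\sigma)$ is asymptotically normal with mean zero and variance*

$$\frac{\sigma^2(p+1)^2}{(qG'(q))^2}\;\mathrm{Var}\big(P(H\le\sigma q\mid z_1)\big).$$

*(b) For $P=(1-\varepsilon)P_0+\varepsilon P'$ with $\varepsilon<\frac12$ and arbitrary $P'$,*

$$0<\sigma(\alpha-\varepsilon^{p+1})\le Q_{max}(P)\le\sigma\,G^{-1}\!\left(\frac{\alpha}{(1-\varepsilon)^{p+1}}\right)<\infty .$$

Part (b) shows that the 50% breakdown point also holds at the level of the functional.

The consistency factor $1/q$ depends on the design. For $p=2$, numerical evaluation gives about 1.26 for uniform $x_i$ and 1.32 for gaussian $x_i$. One can avoid this choice by dividing $Q_{max}$ by its median under standard gaussian responses at the observed design. The ratio is median unbiased at gaussian errors. It resists the same number of outliers as $Q_{max}$, as we verify after the proof of Theorem 5.

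Rousseeuw and Hubert computed $R$ and $Q_{all}$ in $O(n^3)$ time and asked for faster algorithms. For the largest height, the form of (2.2) provides one.

**Theorem 6.** *For $p=2$ and distinct $x_i$, a randomized algorithm computes $Q_{max}$ exactly in an expected number of $O(n^2\log n)$ operations.*

## 5 Related approaches

The closest earlier work is Rousseeuw and Hubert (1996), to whom the use of triangles and simplices is due. The rank in (2.5) imitates that of $Q_n$. When $p=1$ the two heights of a pair coincide, so the question studied here does not arise.

A 50% breakdown point is also available from $R$, and from the residuals of a high-breakdown regression (Rousseeuw and Leroy 1987). What is new here is that a single order statistic suffices, together with the description of the kernels and sample sizes for which it does.

The individual heights are the elemental predicted residuals that Hawkins, Bradu and Kass (1984) used to detect outliers. In incidence geometry, Ai, Dvir, Saraf and Wigderson (2014) call a triple *strongly $\epsilon$-collinear* if each point is within $\epsilon$ of the line through the other two. They note that this excludes examples based on very unequal distances. The condition $H\le\epsilon$ is a vertical version of their notion. We have not found it used for scale estimation.

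Later robust work has dealt with local estimators, based on adjacent triangles (Gelper, Schettlinger, Croux and Gather 2009) or consecutive differences (Ghement, Ruiz and Zamar 2008). These remain valid for curved regression functions, whereas $Q_{max}$ is designed for the linear model.

Theorem 5(a) is an application of the theory of U-quantiles (Serfling 1984), and Theorem 6 uses the sampling method of Floyd and Rivest (1975). The proof of Theorem 3(a) relies on a bound of Frankl and Pach (1984).

## 6 Conclusions and outlook

The largest height gives a regression-free analog of $Q_n$. Its breakdown point is maximal for bivariate data in general position, and in multiple regression for almost all samples with $n\ge7p^3$.

There is a price. By Theorem 2, a kernel that reaches 50% must be large on simplices with a nearly degenerate design. The estimator is therefore not suited to designs with many replicates. We have also not evaluated the variance in Theorem 5 or carried out simulations, and we make no claim that $Q_{max}$ is as efficient as $Q_{all}$. It would be useful to find the most efficient weight $w$ subject to $\inf w>0$ or, more precisely, subject to a given bound on the bias. The best value of $\bar\varepsilon_p$ for $p\ge3$ also remains open.

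## 7 Appendix

In a contaminated sample we call the $m$ replaced points *new* and the others *old*. Given a kernel, we say that $m$ replacements can *flatten* $N$ simplices if, for every $\eta>0$, some such sample has at least $N$ simplices with $K<\eta$. Thus $Q(K,k)$ implodes exactly when $k$ simplices can be flattened. Points chosen *generically* avoid finitely many proper algebraic subsets. Throughout, $Z$ is in general position.

**Proof of (3.1).** Subtract the hyperplane through $p$ of the points. Split the others into two groups of size at most $m_0+1$. Let $Z_L$ arise by multiplying the responses of the first group by $L$, and $Z_L'$ by dividing those of the second group by $L$. Then $S(Z_L)=L\,S(Z_L')$. As $L\to\infty$, either $S(Z_L)$ is unbounded or $S(Z'_L)\to0$. ∎

**Lemma 1.** *The estimator $Q(K,k)$ stays bounded under $m$ replacements if and only if $k\le\binom{n-m}{p+1}$. Consequently, if $m$ replacements can flatten $\binom{n-m}{p+1}$ simplices, then $\varepsilon_n^*(Q(K,k),Z)\le m/n$ for every $k$.*

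**Proof.** The $\binom{n-m}{p+1}$ simplices of old points have bounded values of $K$. Conversely, keep the design and add $Lc_i$ to $m$ of the responses, with generic $c_i$. For any simplex containing a new point, the sum of $a_ic_i$ over its new points is nonzero, so $K\to\infty$ as $L\to\infty$. ∎

**Lemma 2.** *There is a $\delta>0$, depending only on $Z$, such that for every affine $\ell$ at most $p$ points of $Z$ satisfy $|y_i-\ell(x_i)|<\delta$. In any sample with $m$ new points, let $N_j$ be the number of simplices with $H<\delta$ that have $j$ old and $r=p+1-j$ new points. Then*

$$N_0\le\binom m{p+1},\qquad N_j\le\frac rj\binom mr\binom{n-m}{j-1}\quad\text{for }1\le j\le p+1.\tag{7.1}$$

*In particular,*

$$\sum_jN_j\le\binom m{p+1}+p\binom np.\tag{7.2}$$

**Proof.** On a simplex of $Z$, every $\ell$ has an absolute residual of at least $|a^Ty|/\|a\|_1>0$. Let $\delta$ be the smallest of these numbers.

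Take a simplex counted by $N_j$, with $j\ge1$, and delete one of its old vertices. The simplex is regular, so the remaining $p$ vertices determine a hyperplane. The deleted vertex has a residual below $\delta$ from it. This hyperplane already contains $j-1$ old points, so the deleted vertex can be restored in at most $p-(j-1)=r$ ways. Each simplex arises $j$ times, which gives (7.1). Vandermonde's identity then gives (7.2). ∎

**Proof of Theorem 1.** By Lemma 1, $Q_{max}$ does not explode when $m\le m_0$.

(a) Let $m=m_0$, so that $m+3\le n-m\le m+4$. By (7.1),

$$\sum_jN_j\le\binom m3+2\binom m2+\frac{m(m+4)}2 .$$

On the other hand,

$$k_0\ge\binom{m+3}3=\binom m3+2\binom m2+\frac{m(m+5)}2+1 .$$

Hence fewer than $k_0$ triangles have $H<\delta$, and $Q_{max}\ge\delta$.

(b) Let $m=m_0-s$ with $s=p2^p+1$. Then $k_0-\binom m{p+1}\ge s\binom mp$. For large $n$ this exceeds $p\binom np$, because $\binom np/\binom mp\to2^p$. By (7.2) we have $Q_{max}\ge\delta$. The remaining values of $n$ are covered by enlarging $C_p$. ∎

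**Proof of Theorem 2.** (a) The limit of $\varepsilon_n^+$ follows from Lemma 1. Placing the new points generically on one hyperplane flattens $\binom m{p+1}$ simplices. Since $K\ge(\inf w)H$, no more than the number in (7.2) can be flattened. Dividing by $\binom n{p+1}$ gives the limit of $\varepsilon_n^-$.

For (b) and (c), suppose that $m=\lfloor\varepsilon n\rfloor$ replacements can flatten a fraction of the simplices tending to $f(\varepsilon)$. By Lemma 1,

$$f(\varepsilon)>(1-\varepsilon)^{p+1}\quad\text{implies}\quad\limsup\varepsilon_n^*\le\varepsilon.\tag{7.3}$$

(b) Given $\eta>0$, choose $a=(a_0,\dots,a_p)$ with $w(a)<\eta$, labelled so that $|a_0|$ is smallest. Choose a regular configuration $v_0=0,v_1,\dots,v_p$ in $\mathbb R^{p-1}$ with this vector $a$. Divide the new points as evenly as possible into $p$ groups. Give them response zero, and place the $x$-values of group $s$ generically within distance 1 of $Lv_s$.

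Every simplex of new points has $K=0$. Now consider a simplex made of an old point $z_i$ and one point from each group. As $L\to\infty$ its vector tends to $a$, up to a factor, so $K\to w(a)|y_i|$. Since $\eta$ is arbitrary, we can flatten $\binom m{p+1}+(n-m)\lfloor m/p\rfloor^p$ simplices. This gives

$$f(\varepsilon)=\varepsilon^{p+1}+\frac{(p+1)!}{p^p}\,\varepsilon^p(1-\varepsilon).$$

The inequality in (7.3) holds at $\varepsilon=\frac12$, and hence at some $\bar\varepsilon_p<\frac12$.

For $p=2$ we can do better. The $x$-values $0,1,1+t$ have $a=(t,-1-t,1)$. Up to order and a factor, every $a$ has this form with $0<t\le1$. So $\omega(t)=w(t,-1-t,1)$ is positive and continuous on $(0,1]$, with $\liminf_{t\to0}\omega(t)=0$.

Choose $1>t_1>\dots>t_m>0$ successively, each with $\omega(t_j)<\eta$, and each so small that

$$\omega\!\left(\frac{t_i-t_j}{1+t_j}\right)<\eta\qquad\text{for all } i<j .$$

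Take the new points $(L(1+t_j),0)$. As $L\to\infty$, every triangle with two new points and one old point has a limiting value of $K$ of at most $\eta\max_i|y_i|$. Thus $f(\varepsilon)=\varepsilon^3+3\varepsilon^2(1-\varepsilon)$. The inequality in (7.3) becomes $\varepsilon^3-3\varepsilon+1<0$, which holds for $2\sin(\pi/18)<\varepsilon<1$.

(c) Let all new points tend generically to one generic point $z_0$. A simplex with at least two new points has at most $p-1$ old points, and some fixed hyperplane contains these and $z_0$. All residuals of the simplex from this hyperplane tend to zero. Hence $h\to0$, and also $h_{LS}\le\frac12\sqrt{p+1}\,h\to0$. Therefore

$$f(\varepsilon)=1-(1-\varepsilon)^{p+1}-(p+1)\varepsilon(1-\varepsilon)^p,$$

and the inequality in (7.3) reads $(1-\varepsilon)^p(2+(p-1)\varepsilon)<1$. The left side decreases in $\varepsilon$. At $\varepsilon=c/p$ it tends to $(2+c)e^{-c}$. ∎

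The bound (7.1) grows with the number of old points. For almost all samples it can be replaced by one that does not. Call an element of a set in a family *private* if it belongs to no other set of that family. For a set $B$ of $r=p+1-j$ arbitrary points, let $\mathcal F_\eta(B)$ be the family of $j$-subsets $T$ of $Z$ with $H(B\cup T)<\eta$.

**Lemma 3.** *Fix a design in general position. For almost every $y$ there is an $\eta>0$ such that the following holds for all $2\le j\le p$ and all $B$ of size $r=p+1-j$. No subfamily of $\mathcal F_\eta(B)$ consists of $rj+1$ sets that each have a private element. Consequently,*

$$|\mathcal F_\eta(B)|\le\binom{rj+j}j.\tag{7.4}$$

**Proof.** Put $D=rj$. Fix index sets $T_0,\dots,T_D$ of size $j$ with private elements $i_0,\dots,i_D$. Let $E$ be the set of $y$ such that, for every $\eta>0$, some $B$ satisfies $H(B\cup T_s)<\eta$ for all $s$. There are finitely many choices of $j$, the $T_s$ and the $i_s$. So it suffices to prove that $E$ is a null set. It is semialgebraic, hence measurable.

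Fix all responses except $y_{i_0},\dots,y_{i_D}$. This fixes all points in the sets $T_s\setminus\{i_s\}$, because the $i_s$ are private. Suppose that $B\cup T_s$ is regular. The vectors $(1,x,y)$ of the points of $B$ then span an $r$-dimensional subspace $V$ of $\mathbb R^{p+1}$. The hyperplane $\ell_s$ through $B$ and $T_s\setminus\{i_s\}$ depends on $B$ only through $V$.

The space $V$ is the row space of an $r\times(p+1)$ matrix that has an identity matrix in some $r$ columns. For each choice of these columns there are $r(p+1-r)=D$ free entries. By Cramer's rule,

$$\big(\ell_0(x_{i_0}),\dots,\ell_D(x_{i_D})\big)\in\mathbb R^{D+1}$$

is a rational function of those entries. Its possible values thus form a semialgebraic set of dimension at most $D$. The closure of a semialgebraic set has the same dimension (Bochnak, Coste and Roy 1998, Section 2.8), so this closure is null in $\mathbb R^{D+1}$.

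If $H(B\cup T_s)<\eta$, then $|y_{i_s}-\ell_s(x_{i_s})|<\eta$. Hence for $y\in E$ the vector $(y_{i_0},\dots,y_{i_D})$ lies in that closure. By Fubini's theorem, $E$ is null.

The bound (7.4) is now that of Frankl and Pach (1984), and we recall its proof. For each $T\in\mathcal F_\eta(B)$, choose a minimal set $A_T$ that is disjoint from $T$ and meets every other member. By minimality, each element of $A_T$ is the only point of $A_T$ in some member. These members have private elements, so $|A_T|\le D$. The inequality of Bollobás (1965) states that $\sum_T\binom{|T|+|A_T|}{|T|}^{-1}\le1$ whenever $A_T\cap T'$ is empty exactly for $T'=T$. This gives (7.4). ∎

The next lemma supplies the contamination used in the negative results.

**Lemma 4.** *Let $p\ge3$ and $t\ge2$. Suppose that $Z$ contains $t$ disjoint groups of $p$ points, with hyperplanes $\ell_1,\dots,\ell_t$ that all agree on an affine subspace $F\subset\mathbb R^{p-1}$ of dimension $p-2$. If $m\le n-tp$, then for every kernel, $m$ replacements can flatten*

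$$\binom{m+p}{p+1}+(t-1)\binom p2\binom m{p-1}\tag{7.5}$$

*simplices.*

**Proof.** We keep the groups among the old points. No point of a group has its $x$-value in $F$, since it would then be a $(p+1)$-th point on the hyperplane of another group. Choose the $x$-values of the new points generically in $F$, and give them the responses $\ell_1(x)$.

Consider a simplex made of $p-1$ new points and two points of one group. We check that it is regular. Let $\tilde F\subset\mathbb R^p$ be the span of the vectors $(1,x)$ with $x\in F$, which has dimension $p-1$.

- If we omit an old vertex, the new vertices span $\tilde F$ and the other old vertex lies outside it.
- If we omit a new vertex, the two old vertices span a plane that meets $\tilde F$ in a line. The $p-2$ generic new vertices are independent modulo that line.

The simplex is thus regular. It lies on the hyperplane of its group, so $K=0$.

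Now move the new points slightly within the hyperplane $\ell_1$, so that all simplices of the sample become regular. By continuity, the simplices just described for the groups $2,\dots,t$ have $K<\eta$. In addition, the hyperplane $\ell_1$ contains $m+p$ points, which give $\binom{m+p}{p+1}$ further simplices with $K=0$. ∎

In the next two proofs we put

$$m=m_0,\qquad b_j=\binom m{p+1-j},\qquad\rho=\frac p{m-p+1}.$$

Then $b_2=\rho b_1$, and $b_{j+1}\le\rho b_j$ for $j\ge1$. We will use the identities

$$k_0=\sum_{j=0}^{p+1}\binom{p+\kappa}jb_j=\binom{m+p}{p+1}+\sum_{i=0}^{\kappa-1}\binom{m+p+i}p.\tag{7.6}$$

**Proof of Theorem 3.** (a) For almost every $y$ the sample is in general position and Lemma 3 applies. Decrease $\delta$ so that $\delta\le\eta$. Lemma 2 gives $N_0\le b_0$, $N_1\le pb_1$ and $N_{p+1}=0$.

For $2\le j\le p$ we have $r+1\le p$ and $j^j/j!\le2e^{j-2}$. So (7.4) yields

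$$N_j\le\binom{pj}jb_j\le2p^2(ep\rho)^{j-2}b_2.\tag{7.7}$$

If $n\ge7p^3$, then $n\ge4p^3+2ep^2+3p$, and hence $m-p+1\ge2p^3+ep^2$. Summing (7.7) gives

$$\sum_{j\ge2}N_j\le\frac{2p^3}{m-p+1-ep^2}\,b_1\le b_1 .$$

Thus $\sum_jN_j\le b_0+(p+1)b_1<k_0$ by (7.6). Therefore $Q_{max}\ge\delta$ at every sample with $m_0$ new points. By Lemma 1 it does not explode either.

(b) Let $t=\lfloor(n-m)/p\rfloor$, and let $\ell_s(x)$ be $s$ times the first coordinate of $x$. Choose $p$ generic points on each of $\ell_1,\dots,\ell_t$, and choose the remaining points generically.

This sample is in general position. Indeed, when a point is chosen on $\ell_s$, fewer than $p$ earlier points lie on $\ell_s$. So it can avoid every hyperplane through $p$ earlier points, and its $x$-value is generic.

As $n\to\infty$, the second term of (7.5) is asymptotic to $\binom p2m^p/p!$. The last sum in (7.6) is asymptotic to $\kappa m^p/p!$. Since $\binom p2\ge3>\kappa$, at least $k_0$ simplices can be flattened for large $n$. Lemma 1 completes the proof. ∎

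**Proof of Theorem 4.** Here $m\sim\gamma p^3/2$, so that

$$b_1\sim\tfrac12\gamma p^2b_2\qquad\text{and}\qquad ep\rho=O(1/p).$$

(a) We argue as for Theorem 3(a). By (7.7) we have $\sum_{j\ge3}N_j=O(p)\,b_2$. It remains to improve the bound on $N_2$.

For a set $B$ of $p-1$ new points, regard $\mathcal F_\delta(B)$ as a graph on $Z$. By the argument of Lemma 2, every degree $d_v$ is at most $p-1$. Mark each vertex independently with probability $\theta=(\log p)/p$. For every unmarked vertex with a marked neighbor, select one edge to a marked neighbor. The unmarked endpoints of the selected edges are private, so by Lemma 3 at most $2(p-1)$ edges are selected.

Taking expectations, and using that $1-(1-\theta)^d$ is concave in $d$, we find

$$2(p-1)\ge(1-\theta)\sum_v\big(1-(1-\theta)^{d_v}\big)\ge(1-\theta)\big(1-(1-\theta)^{p-1}\big)\frac{\sum_vd_v}{p-1}.$$

The graph therefore has at most $(1+o(1))p^2$ edges, uniformly in $B$ and $Z$. Hence $N_2\le(1+o(1))p^2b_2$. By (7.6),

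$$k_0-\sum_jN_j\ge\kappa b_1+\binom{p+\kappa}2b_2-(1+o(1))p^2b_2=\tfrac12(\kappa\gamma-1+o(1))\,p^2b_2 .$$

This is positive for large $p$, so $Q_{max}$ is maximal.

(b) Fix one group of $p$ points of $Z$, and take $p+1$ other points. Two different $p$-subsets of the latter share a point and span different hyperplanes. These cannot both be parallel to the hyperplane of the first group. We thus obtain two disjoint groups with nonparallel hyperplanes, and Lemma 4 applies with $t=2$.

The second term of (7.5) is $\binom p2b_2\sim\frac12p^2b_2$. Since $p^2/m\to0$, the last sum in (7.6) is asymptotic to $\kappa b_1\sim\frac12\kappa\gamma p^2b_2$. When $\kappa\gamma<1$, at least $k_0$ simplices can therefore be flattened for large $p$. Lemma 1 completes the proof. ∎

**Proof of Theorem 5.** (a) Given the design, $H/\sigma$ is distributed as $|N(0,1)|/\mu$, with $0<\mu\le1$. So $G$ has a continuous positive derivative on $(0,\infty)$.

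Let $U_n(t)$ be the fraction of simplices with $H\le t$, and put $\xi=\sigma q$. By the central limit theorem for U-statistics (Hoeffding 1948), $\sqrt n(U_n(\xi)-\alpha)$ is asymptotically normal with mean zero and variance $(p+1)^2\,\mathrm{Var}(P(H\le\xi\mid z_1))$.

For fixed $t$, the difference $U_n(\xi+t/\sqrt n)-U_n(\xi)$ has mean $tG'(q)/(\sigma\sqrt n)+o(n^{-1/2})$. Its variance is at most $(p+1)/n$ times the absolute value of this mean, hence $o(1/n)$. Finally, $Q_{max}\le\xi+t/\sqrt n$ holds exactly when

$$U_n(\xi+t/\sqrt n)\ge k_0\Big/\binom n{p+1}=\alpha+O(1/n).$$

The result follows.

(b) All vertices come from $P_0$ with probability $(1-\varepsilon)^{p+1}$. So $P(H\le t)\ge(1-\varepsilon)^{p+1}G(t/\sigma)$, which gives the upper bound.

If some vertex comes from $P_0$, condition on its $x$-value and on all other vertices. Then either $H=\infty$, or the height at that vertex is the absolute value of a gaussian variable with variance $\sigma^2$. Hence $P(H\le t)\le\varepsilon^{p+1}+t/\sigma$, which gives the lower bound. ∎

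The same argument applies to the denominator proposed in Section 4. At any design, standard gaussian responses give $P(H\le t)\le t$ for each simplex. By Markov's inequality, $P(Q_{max}\le t)\le t\binom n{p+1}/k_0$, so the median of $Q_{max}$ is bounded away from zero. It is also bounded above when at most $m_0$ design points are replaced, because $k_0$ old simplices remain. Dividing by this median therefore does not change the breakdown point.

**Proof of Theorem 6.** We first count the triangles with $H\le t$. Fix the middle vertex $z_j$. Process the other points in increasing order of $d=|x_i-x_j|$, and store their slopes to $z_j$ in two balanced search trees, one for each side of $x_j$.

By (2.2), a point with gap $d$ and slope $s$ forms such a triangle with an earlier point on the other side exactly when the slope of that point lies in $[s-t/d,\,s+t/d]$. Each count takes $O(\log n)$ time, giving $O(n^2\log n)$ in all. In the same way we can count the triangles with $H<t$. We can also list those with $t_1<H<t_2$, at an additional cost proportional to their number.

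Now draw $n^2$ triangles uniformly with replacement, and put $\lambda=n^2k_0/\binom n3$. Let $t_1$ and $t_2$ be the sampled values of $H$ with ranks $\lfloor\lambda\rfloor-2n$ and $\lceil\lambda\rceil+2n$. Use $-\infty$ or $\infty$ for a rank that is out of range.

The number of sampled triangles among any fixed set of triangles is binomial, with variance at most $n^2/4$. By Chebyshev's inequality, with probability at least $\frac12$ we have $t_1\le Q_{max}\le t_2$ and only $O(n^2)$ values lie strictly between $t_1$ and $t_2$.

We check both conditions by counting, and draw again if one fails. Otherwise, either the counts show that $Q_{max}$ equals $t_1$ or $t_2$, or we list the intermediate values and select the required one. The expected number of rounds is at most two. ∎
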